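\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vcd}{\mathrm{VCdim}}
\newcommand{\vco}{\mathrm{VC_o}}
\newcommand{\vcao}{\mathrm{VC_{ao}}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\re}{\mathrm{RE}}
\newcommand{\ag}{\mathrm{AG}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\dist}{\mathrm{dist}}

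\title{Sharp Thresholds for PAC Learning under\\ Approximate Transformation Invariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypotheses that fit real data are seldom exactly invariant. For example, an accurate image classifier may change its answer under rotation on a small fraction of the images. Shao, Montasser and Blum (2022) characterized PAC learning by one dimension when the target hypothesis is invariant and by a larger one when it need not be. They asked for the right measure when invariance fails on an $\eta$ fraction of the data. In this paper, we answer this question in the distribution-free sense. The sample complexity of reaching error $\epsilon$ has two sharp thresholds, at $\epsilon=\eta$ and at $\epsilon=\eta/2$, and between them it is governed by a third dimension, which requires invariance for only one of the two labels. In the realizable setting, we prove matching lower and upper bounds in all three regimes for every nontrivial class and group. In particular, below $\eta/2$ approximate invariance saves at most a constant factor, provided that the group fixes some instance. In the agnostic setting it still helps there, and we show that the optimal bound in terms of the three dimensions is $(d_0+d_1\eta\log(1/\eta)+d_2\eta+\log(1/\delta))/\epsilon^2$. One algorithm attains all these rates without knowing $\eta$ and without unlabeled data.
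\end{abstract}

\section{Introduction}
Transformation invariances often hold exactly for the labels and only approximately for the available hypotheses. The category of an object does not depend on its orientation, yet the best network in a given architecture may be sensitive to rotation on one image in a hundred. \citet{shao} showed that invariance of the target hypothesis can be very valuable. If the target is constant on the orbit of every natural example, the sample complexity is governed by the VC dimension of orbits, $\vco$. Without this assumption, it is governed by the VC dimension across orbits, $\vcao$, which can be arbitrarily larger. They also gave upper bounds for targets that are non-invariant on an $\eta$ fraction of the data, and left the optimal dependence on $\eta$ open. This paper addresses two questions:
\begin{center}
\textit{Down to what error does approximate invariance help?\\
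Which complexity measures determine how much it helps?}
\end{center}
The answers depend on where the desired error $\epsilon$ lies relative to $\eta$. There are three regimes, and each has its own notion of shattering.
\begin{itemize}
\item Regime 0, $\epsilon>\eta$: a set is shattered if every labeling is realized by a hypothesis that is invariant at \emph{all} its points. The resulting dimension $d_0$ is $\vco$.
\item Regime 1, $\eta/2<\epsilon<\eta$: invariance is required only at the points that receive \emph{one fixed label}. This gives a new dimension $d_1$.
\item Regime 2, $\epsilon<\eta/2$: invariance is required at \emph{none} of the shattered points. The resulting dimension $d_2$ is $\vcao$ whenever the group fixes an instance, such as a blank image.
\end{itemize}

\textbf{Main contributions}
First, we prove that in regime $r$ the realizable sample complexity of every class with $d_r\ge3$ is of order $(d_r+\log(1/\delta))/\epsilon$, as long as $\epsilon/\eta$ stays away from $1$ and $1/2$. Since the three dimensions can be arbitrarily far apart, changing $\epsilon$ by one percent can change the sample complexity by an unbounded factor. Second, we determine the optimal agnostic bound in terms of $d_0,d_1,d_2$. It gains one term at each threshold, and the term involving $d_1$ carries a logarithmic factor that no algorithm can avoid. Third, we give an algorithm that attains all these bounds without knowing $\eta$. Finally, we show that the distribution-dependent agnostic guarantee of \citet{shao} cannot do without its large unlabeled sample. Section~\ref{sec:results} summarizes the results.

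\textbf{Related work}
The closest work is Appendix~I of \citet{shao}. It introduces the parameter $\eta$ and proves distribution-dependent upper bounds (Theorems~9 and~10 there), with no lower bounds in terms of $\eta$. It asks for the best $\eta$-dependent measure in the realizable and agnostic settings, and for an adaptive agnostic guarantee that does not involve the VC dimension of the invariance indicators. \citet{chen} and \citet{petrache} study other notions of approximate symmetry, through variance reduction and generalization bounds. The parameter $\eta$ can be viewed as an incompatibility measure in the semi-supervised model of \citet{balcan}.

Our algorithms use partial concept classes \citep{long,alon} and the optimal realizable learner for them due to \citet{acsz}. Agnostic learning of partial classes \citep{alon} already implies that finite $\vco$ suffices for $\epsilon>\eta$. \citet{zou} recently obtained the optimal agnostic bound for partial classes, which also yields the case $r=0$ of Theorem~\ref{thm:ag-ub}. \citet{mqz} obtained the optimal dependence on the best error for total classes. These results concern a single VC dimension, and do not address what happens once $\epsilon$ falls below $\eta$.

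Several techniques are borrowed. \citet{hopkins} generate candidates by running a realizable learner on many versions of a sample, and \citet{kearns} use repeated sampling to avoid bad examples. We combine these ideas with chaining \citep{dudley}, offset penalties \citep{liang} and reweighting toward mistakes \citep{schapire}. Our lower bounds build on the heavy-point construction of \citet{ehkv}, on the simulation of noise by deterministic labels of \citet{bu}, and on secret sharing \citep{shamir}. Sparse classes were used to force logarithmic factors by \citet{massart}.

\textbf{Notation}
We write $[n]=\{1,\ldots,n\}$ and $\err(f)=\Pr_{(x,y)\sim\cD}(f(x)\ne y)$. The set of examples on which a classifier $f$ is correct is $A(f)=\{(x,y):f(x)=y\}$. Throughout, $\epsilon,\delta\in(0,1/32]$, $\eta\in[0,1/4]$, $\gamma\in(0,1/2]$ and $\lambda=\ln(1/\delta)$. Hidden constants are universal, except that those in $\Omega_\gamma$ and $\Theta_\gamma$ depend on $\gamma$. As usual, we assume that all sets and maps considered are measurable.

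\section{Problem setup}\label{sec:setup}
We work in the model of \citet{shao}, with instance space $\cX$, labels $\cY=\{0,1\}$ and hypothesis class $\cH\subset\cY^\cX$.

\textbf{Transformations and distributions}
A group $\cG$ acts on $\cX$, and $\cG x$ is the orbit of $x$. A distribution $\cD$ on $\cX\times\cY$ is \emph{$\cG$-invariant} if there is a function $f^*$, not necessarily in $\cH$, such that almost surely $y=f^*(x)$ and $f^*$ is constant on $\cG x$. All data distributions are $\cG$-invariant. A learner knows $\cH$ and $\cG$, receives i.i.d.\ examples from $\cD$, and may be randomized and improper.

\textbf{Approximate invariance}
Let $\iota_h(x)=1$ if $h$ is not constant on $\cG x$, and $\iota_h(x)=0$ otherwise. The \emph{invariance parameter} of $h$ is $\eta(h)=\Pr_{\cD}(\iota_h(x)=1)$.

\begin{definition}[Sample complexity under approximate invariance]
Call $\cD$ admissible if some minimizer $h^*$ of $\err$ over $\cH$ has $\eta(h^*)\le\eta$. Let $\cM_\ag(\epsilon,\delta,\eta)$ be the least $m$ (possibly $\infty$) for which some learner, given $m$ examples from any admissible $\cD$, has error at most $\err(h^*)+\epsilon$ with probability at least $1-\delta$. Define $\cM_\re(\epsilon,\delta,\eta)$ in the same way, with the additional requirement $\err(h^*)=0$ on $\cD$.
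\end{definition}

The next two definitions give the dimensions that control these quantities.

\begin{definition}[One-sided VC dimension of orbits]
For $B\subset\cY$, let
\[W_B(h)=\{(x,y): h(x)=y,\text{ and }\iota_h(x)=0\text{ if }y\in B\}.\]
Points $x_1,\ldots,x_k$ in distinct orbits are $B$-shattered if for every $\by\in\cY^k$ there is $h\in\cH$ with $(x_i,y_i)\in W_B(h)$ for all $i$. Let $\VC_B(\cH)$ be the supremum of such $k$, taken to be $0$ for the empty class. Thus $\VC_\cY=\vco$ and $\VC_\emptyset=\vcao$. We set
\[d_0=\vco(\cH),\qquad d_1=\max\{\VC_{\{0\}}(\cH),\VC_{\{1\}}(\cH)\},\]
and call $d_1$ the one-sided VC dimension of orbits.
\end{definition}

\begin{definition}[Anchored VC dimension across orbits]
Let $\cH_x=\{h\in\cH:\iota_h(x)=0\}$ and $d_2=\sup_{x\in\cX}\vcao(\cH_x)$.
\end{definition}

The anchor $x$ is needed because a hypothesis that is invariant nowhere is never an admissible target. If $\cG$ fixes an instance, as every linear action fixes the origin, then $d_2=\vcao(\cH)$. In general $d_1,d_2\le\vcao(\cH)$ and $d_0\le d_1\le d_2+1$. For the last inequality, give one point of a $\{b\}$-shattered set the label $b$ and use it as the anchor.

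\begin{example}\label{eg:half}
Let $\cH$ consist of the halfspaces $\ind{\langle w,x\rangle>c}$ in $\mathbb{R}^n$, and let $\cG$ be generated by $x\mapsto-x$. By convexity, $h(x)=h(-x)$ implies $h(x)=h(0)$, so $d_0=1$. The standard basis is $\{0\}$-shattered by taking $w\in\{0,1\}^n$ and $c=1/2$. Hence $n\le d_1\le d_2\le n+1$.
\end{example}

\begin{example}\label{eg:three}
Fix integers $1\le n_0\le n_1\le n_2$. Let $\cX$ consist of a point $o$ and all tuples $(i,u,a,s)\in[n_2]\times\mathbb{N}\times\mathbb{N}\times\{+,-\}$. We call $i$ the component and $(i,u)$ the block of a tuple. The group flips the sign $s$ and fixes $o$. A hypothesis labels $o$ by $0$ and makes a separate choice in each component $i$:
\begin{itemize}[nosep]
\item if $i\le n_0$, it is constant on the component;
\item if $n_0<i\le n_1$, it is $1$ on the positive points of one block and $0$ elsewhere;
\item if $n_1<i\le n_2$, it gives one label to all positive points and the other to all negative points.
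\end{itemize}
A shattered set contains at most one point from each component. A component of the first kind contributes a point for every $B$. One of the second kind does so exactly when $1\notin B$, and one of the third kind exactly when $B=\emptyset$. Hence $(d_0,d_1,d_2)=(n_0,n_1,n_2)$.
\end{example}

\section{Main results}\label{sec:results}
Let $c_0=1$, $c_1=1/2$ and $c_2=0$, and define
\[V_0(\eta)=d_0,\qquad V_1(\eta)=d_0+d_1\,\eta\ln\tfrac1\eta,\qquad V_2(\eta)=d_0+d_1\,\eta\ln\tfrac1\eta+d_2\,\eta,\]
with $V_r(0)=d_0$. The following table gives the sample complexities up to factors depending only on $\gamma$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clll}
\toprule
Regime & Range of $\epsilon$ & Realizable & Agnostic\\
\midrule
0 & $\epsilon\ge(1+\gamma)\eta$ & $(d_0+\lambda)/\epsilon$ & $(d_0+\lambda)/\epsilon^2$\\
1 & $(1+\gamma)\eta/2\le\epsilon\le(1-\gamma)\eta$ & $(d_1+\lambda)/\epsilon$ & $(d_0+d_1\eta\ln\frac1\eta+\lambda)/\epsilon^2$\\
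2 & $\epsilon\le(1-\gamma)\eta/2$ & $(d_2+\lambda)/\epsilon$ & $(d_0+d_1\eta\ln\frac1\eta+d_2\eta+\lambda)/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}[leftmargin=*]
\item Realizable setting
\begin{itemize}[leftmargin=*]
\item \textbf{Approximate invariance stops helping in two steps.} For every $\cH,\cG$ with $d_r\ge3$, the entry in row $r$ is a lower bound (Theorem~\ref{thm:re-lb}).
\item \textbf{Both thresholds are exact.} For every $\cH,\cG$, the same entry is an upper bound (Theorem~\ref{thm:re-ub}).
\end{itemize}
\item Agnostic setting
\begin{itemize}[leftmargin=*]
\item \textbf{All three dimensions and the logarithm are necessary.} For all $1\le d_0\le d_1\le d_2$, one class with these dimensions matches the whole last column (Theorem~\ref{thm:ag-lb}).
\item \textbf{Approximate invariance helps at every accuracy.} The last column is an upper bound for every $\cH,\cG$ (Theorem~\ref{thm:ag-ub}).
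\end{itemize}
\item Adaptive algorithms
\begin{itemize}[leftmargin=*]
\item \textbf{Adapting to $\eta$ costs only a constant factor.} It requires no unlabeled data (Theorem~\ref{thm:adapt}).
\item \textbf{Adapting to the marginal distribution can be arbitrarily expensive.} It can require a number of examples linear in the VC dimension of the invariance indicators (Theorem~\ref{thm:unlabeled}).
\end{itemize}
\end{itemize}
In particular, in both settings and for every $\cH,\cG$, the sample complexity in regime $r$ is finite if and only if $d_r$ is finite.

\section{Realizable setting}
\subsection{Approximate invariance stops helping in two steps}
\begin{theorem}\label{thm:re-lb}
For any $\cH,\cG$ and $r\in\{0,1,2\}$ with $3\le d_r\le\infty$, if $r=0$ or $\epsilon\le(1-\gamma)c_{r-1}\eta$, then
\[\cM_\re(\epsilon,\delta,\eta)=\Omega_\gamma\Big(\frac{d_r+\lambda}{\epsilon}\Big).\]
\end{theorem}
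The idea is to spread mass slightly above $2\epsilon$ over a shattered set, label the set at random, and put the remaining mass on a point where the target is invariant. An ordinary shattered set may make the target non-invariant on all of the spread mass, which is affordable when $2\epsilon<\eta$. A one-sided shattered set makes it non-invariant on only half of that mass, which is affordable when $\epsilon<\eta$. The proof is in Appendix~\ref{app:re-lb}.

Suppose that $\cG$ fixes an instance. For constant $\delta$, the bound in regime 2 then matches the upper bound $O(\vcao/\epsilon)$ of \citet[Theorem~7]{shao}, which assumes nothing about $\eta(h^*)$. Thus there is no such class for which approximate invariance improves the order of that bound in regime~2.

\subsection{The optimal algorithm}\label{sec:alg}
\begin{theorem}\label{thm:re-ub}
For any $\cH,\cG$ and any $r\in\{0,1,2\}$ with $\epsilon>c_r\eta$,
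\[\cM_\re(\epsilon,\delta,\eta)=O\Big(\frac{\epsilon\,(d_r+\lambda)}{(\epsilon-c_r\eta)^2}\Big).\]
\end{theorem}
The learner aims to be correct on $W_B(h^*)$, for some $B$ of size $2-r$, and gives up the other examples. For $r=0$ it gives up all the non-invariant examples, which have mass at most $\eta$. For $r=1$ it gives up only those with the less frequent label, which have mass at most $\eta/2$. What remains is realizable by a partial class of dimension at most $d_r$.

The learner cannot see which examples lie in $W_B(h^*)$. However, a classifier that is mostly correct on this set is either good enough already, or its set of correct examples nearly coincides with $W_B(h^*)$. In the second case, a few guesses clean up a fresh sample and yield a classifier that is twice as accurate. The guesses form a tree, from which we select a node by chaining. The details are in Appendix~\ref{app:re-ub}.

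For the halfspaces of Example~\ref{eg:half}, the two theorems show that the sample complexity is independent of $n$ at $\epsilon=1.01\eta$ and linear in $n$ at $\epsilon=0.99\eta$.

\section{Agnostic setting}
\subsection{All three dimensions are necessary}
\begin{theorem}\label{thm:ag-lb}
For any integers $1\le d_0\le d_1\le d_2$, let $\cH,\cG$ be the pair in Example~\ref{eg:three} with these dimensions. For $r\in\{0,1,2\}$, if $r=0$ or $\epsilon\le(1-\gamma)c_{r-1}\eta$, then
\[\cM_\ag(\epsilon,\delta,\eta)=\Omega_\gamma\Big(\frac{V_r(\eta)+\lambda}{\epsilon^2}\Big).\]
\end{theorem}
The logarithm is the cost of finding where the best hypothesis is non-invariant. In each component of the second kind, we hide one block whose labels favor $1$ among about $1/\eta$ blocks whose labels favor $0$. Even an improper learner gains little unless it locates this block. The proof is in Appendix~\ref{app:ag-lb}.

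\subsection{The optimal algorithm}
\begin{theorem}\label{thm:ag-ub}
For any $\cH,\cG$ and any $r\in\{0,1,2\}$ with $\epsilon>c_r\eta$,
\[\cM_\ag(\epsilon,\delta,\eta)=O\Big(\frac{V_r(\eta)+\lambda}{(\epsilon-c_r\eta)^2}\Big).\]
\end{theorem}
The case $r=2$ applies to every $\epsilon$. It improves the bound $\tilde O(\vcao/\epsilon^2)$ of \citet[Theorem~8]{shao} to $O((\vco+\eta\ln(1/\eta)\vcao+\lambda)/\epsilon^2)$ or better.

We use the tree of Section~\ref{sec:alg}, with different dimensions at different levels. Down to accuracy about $\eta$, non-invariance can be ignored and only $d_0$ enters. Each later level has two stages. The first uses the one-sided classes to find a region of mass $O(\eta)$ that contains most of the remaining mistakes. The second corrects the mistakes inside this region. Only the first stage pays the factor $\ln(1/\eta)$, and only the second involves $d_2$. The proof is in Appendix~\ref{app:ag-ub}.

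\section{Adaptive algorithms}
\begin{theorem}\label{thm:adapt}
For any $\cH,\cG$ there is an algorithm, whose input is $\delta$ and $m$ labeled examples, with the following property. For any $\cG$-invariant $\cD$ and any $h\in\cH$ with $\eta:=\eta(h)\le1/4$, with probability at least $1-\delta$ its output $\hat f$ satisfies
\[\err(\hat f)\le\err(h)+\min_r\Big\{c_r\eta+O\Big(\sqrt{\tfrac{V_r(\eta)+\lambda}{m}}\Big)\Big\},\]
and, if $\err(h)=0$, also
\[\err(\hat f)\le\min_r\Big\{c_r\eta+O\Big(\sqrt{\tfrac{c_r\eta(d_r+\lambda)}{m}}+\tfrac{d_r+\lambda}{m}\Big)\Big\}.\]
\end{theorem}
The proof is in Appendix~\ref{app:adapt}. The adaptive bounds of \citet{shao} depend on the marginal distribution, so they can be smaller than ours for particular distributions. The next example shows that their realizable bound can also be far from optimal.

\begin{example}
Let $\cX=\mathbb{Z}$ with the sign flip, and let $\cH$ contain all functions that vanish on the nonpositive integers, so $d_0=0$. Let the marginal be uniform on $[N]$ and let $h^*=\ind{x=1}$. Then $\eta(h^*)=1/N$, and Theorem~\ref{thm:adapt} gives error $O(1/N+\lambda/m)$. Theorem~9 of \citet{shao} bounds the error through their approximate invariant dimension $\vco^{\eta'}$, where $\eta'$ is at least a positive number depending only on $m$ and $\delta$. On $n$ distinct positive points, the hypotheses with empirical invariance parameter at most $\eta'$ have VC dimension $\lfloor\eta'n\rfloor$ (for $\eta'\le1$). Since $\vco^{\eta'}$ is the supremum over $n$ of the expectation of this dimension, it tends to infinity with $N$, and their bound becomes vacuous.
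\end{example}

In the agnostic setting, Theorem~10 of \citet{shao} bounds the excess error through the dimension of the hypotheses $h$ with $\eta(h)$ close to $\eta(h^*)$. It uses a number of unlabeled examples that grows with $\vcd(\cI)$, where $\cI=\{\iota_h:h\in\cH\}$. Theorem~\ref{thm:adapt} avoids $\vcd(\cI)$. A guarantee of their form cannot avoid it, even when the subclass in question is a single hypothesis.

\begin{theorem}\label{thm:unlabeled}
For any integers $k,s\ge2$, there are $\cH,\cG$ with $\vcd(\cH)=k$ and $\vcd(\cI)=s+1$ such that the following holds. For any learner that uses at most $k/2$ labeled examples, and fewer than $s$ labeled and unlabeled examples in total, there are $\cD$ and $h^*\in\cH$ such that $\err(h^*)=\eta(h^*)=0$, every other $h\in\cH$ has $\eta(h)>1/2$, and the learner has expected error at least $1/4$.
\end{theorem}
The construction stores shares of the identity of $h^*$ in the orbits on which $h^*$ is invariant. It is given in Appendix~\ref{app:unlabeled}.

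\section{Discussion}
\textbf{The behavior at the thresholds}
Our bounds match when $\epsilon/\eta$ is bounded away from $1$ and $1/2$. We have not determined the sample complexity at these two values, or the optimal dependence on $\gamma$ near them.

\textbf{Agnostic rates of individual classes}
The realizable bounds are tight for every class with $d_r\ge3$, while the agnostic bounds are tight for the worst class with given dimensions. Labels in this model are deterministic, so even for the trivial group the VC dimension does not determine the agnostic rate of a class \citep{bu,bhms}. A class-by-class agnostic result would therefore need further parameters.

\appendix
\section{Proof of Theorem~\ref{thm:re-lb}}\label{app:re-lb}
\begin{proof}
Let $\rho=2\epsilon/(1-\gamma)\le4\epsilon$, and let $k$ be any integer with $2\le k\le d_r-1$. Given points $x_0,\ldots,x_k$ in distinct orbits, a label $b$ and $\by\in\cY^k$, let $\cD_\by$ put mass $1-\rho$ on $(x_0,b)$ and mass $\rho/k$ on each $(x_i,y_i)$. This distribution is $\cG$-invariant because the orbits are distinct.

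We choose the points, the label $b$ and a set $Y\subset\cY^k$ with $|Y|\ge2^{k-1}$ so that each $\by\in Y$ has a hypothesis $h_\by\in\cH_{x_0}$ with $\err(h_\by)=0$ and $\eta(h_\by)\le\eta$ under $\cD_\by$.
\begin{itemize}
\item If $r=0$, take a $\cY$-shattered set of size $k+1$, any $b$, and $Y=\cY^k$.
\item If $r=1$, take a $\{b\}$-shattered set of size $k+1$, and let $Y$ contain the vectors with at most $k/2$ entries different from $b$. Then $\eta(h_\by)\le\rho/2\le\eta$.
\item If $r=2$, take $x_0$ such that $\cH_{x_0}$ shatters $k+1$ points in distinct orbits, and keep $k$ of them that lie outside $\cG x_0$. For some $b$, at least half of their labelings are realized in $\cH_{x_0}$ with label $b$ at $x_0$. Let $Y$ be this set of labelings. Then $\eta(h_\by)\le\rho\le\eta$.
\end{itemize}

Suppose that $k\ge17/\gamma^2$ and $m\le\gamma k/(16\rho)$, and draw $\by$ uniformly from all of $\cY^k$. By Markov's inequality, with probability at least $7/8$ the number $u$ of unseen points among $x_1,\ldots,x_k$ is at least $(1-\gamma/2)k$. Given the sample and the learner's randomness, the number of mistakes on these points is $\mathrm{Bin}(u,1/2)$. Error at most $\epsilon$ allows at most $(1-\gamma)k/2\le u/2-\gamma k/4$ mistakes. By Hoeffding's inequality, this has probability at most $e^{-\gamma^2k/8}\le1/8$. So the success probability averages at most $1/4$ over $\cY^k$, and hence at most $1/2$ over $Y$. Therefore $\cM_\re>\gamma k/(16\rho)\ge\gamma k/(64\epsilon)$.

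Next take two vectors in $Y$ that differ in some coordinate $i$. Put mass $\rho/2>\epsilon$ on $x_i$ and the rest on $x_0$. Both corresponding hypotheses are admissible targets, since their invariance parameters are $0$ if $r=0$ and at most $\rho/2\le\eta$ otherwise. The sample misses $x_i$ with probability at least $e^{-\rho m}$, so the learner fails on one of the two targets with probability at least $e^{-\rho m}/2$. Hence $\cM_\re=\Omega(\lambda/\epsilon)$.

If $d_r-1<17/\gamma^2$, the second bound proves the theorem. Otherwise, combine the two bounds with $k=d_r-1$, or let $k\to\infty$ if $d_r=\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:re-ub}}\label{app:re-ub}
We first state three lemmas, which are also used in the agnostic setting. A \emph{partial class} is a set $\cP\subset\{0,1,\star\}^\cX$. Its VC dimension is the largest size of a set on which it realizes all $\{0,1\}$-labelings. We say that $\cP$ \emph{realizes} $F\subset\cX\times\cY$ under a distribution $\nu$ if some $p\in\cP$ has $p(x)=y$ for $\nu$-almost every $(x,y)\in F$.

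\begin{lemma}[\citealp{acsz}]\label{lmm:acsz}
For any partial class $\cP$ of VC dimension at most $d$ there is a learner $Q$ with the following property. For any $\nu$ under which $\cP$ realizes $\cX\times\cY$ and any $\delta'\in(0,1)$, given $t$ examples from $\nu$, the learner has error $O((d+\ln(2/\delta'))/t)$ with probability at least $1-\delta'$.
\end{lemma}

The next lemma learns on an unknown realizable set $F$. It is given a set $K$ that approximates $F$, and a set $R$ that contains the part of $F$ outside $K$.

\begin{lemma}[Guessing a clean sample]\label{lmm:guess}
Let $\cP$ have VC dimension at most $d$, and let $K,R\subset\cX\times\cY$, $0<\beta\le\rho\le8$ and $\ell\ge1$ be given. There is a procedure that draws $O((d+\ell)/\beta)$ examples from $\nu$ and returns at most $\exp(O((d+\ell)\ln(e\rho/\beta)))$ classifiers, with the following guarantee. If $\cP$ realizes $F$ under $\nu$ and
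\[F\subset K\cup R,\qquad\nu(F\triangle K)\le\beta,\qquad\nu(R)\le\rho,\]
then with probability at least $1-e^{-\ell}$ some returned $f$ has $\nu(F\setminus A(f))\le\beta/1000$.
\end{lemma}
\begin{proof}
Add a dummy instance $\bot$ that every concept labels by $0$. This does not change the VC dimension. Let $Q$ be the learner of Lemma~\ref{lmm:acsz}, with arbitrary output on unrealizable samples. For a large constant $C$, let $t=\lceil C(d+\ell)/\beta\rceil$ and $k=\lfloor2\beta t\rfloor=O(d+\ell)$.

Draw examples $z_1,\ldots,z_t$. If more than $2\rho t$ of them lie in $R$, return one arbitrary classifier. Otherwise, draw $N=\lceil2^k(\ell+2)\rceil$ independent uniformly random subsets of $[t]$, called masks. For each mask $M$ and each $T\subset\{i:z_i\in R\}$ with $|T|\le k$, form a sample as follows. Keep $z_i$ if $i\in M$ and either $z_i\in K$ or $i\in T$, and replace $z_i$ by $(\bot,0)$ otherwise. Return the outputs of $Q$ on all these samples. There are at most $N(2e\rho/\beta)^k$ of them.

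For the analysis, extend the masks to an infinite independent sequence. Let $M^*$ be the first mask disjoint from $I=\{i:z_i\in K\setminus F\}$, and let $T^*=\{i:z_i\in F\setminus K\}$. Given the examples, $M^*$ is a uniform subset of $[t]\setminus I$. Hence the sample formed from $(M^*,T^*)$ keeps each example in $F$ independently with probability $1/2$, and keeps no other example. It is therefore an i.i.d.\ sample from the realizable distribution that equals $\nu/2$ on $F$ and has its remaining mass on $(\bot,0)$. For large $C$, the output $f$ of $Q$ on it satisfies $\nu(F\setminus A(f))\le\beta/1000$, except with probability $e^{-\ell}/4$.

It remains to see that this output is returned. By Chernoff bounds, except with probability $2e^{-\beta t/3}\le e^{-\ell}/2$, at most $k$ examples lie in $F\triangle K$ and at most $2\rho t$ lie in $R$. In that case $T^*$ is among the sets tried, and $M^*$ is among the first $N$ masks except with probability $(1-2^{-k})^N\le e^{-\ell}/4$.
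\end{proof}

\textbf{The partial classes}
Let $\cP_B(\cH)$ contain each partial function whose graph lies in $W_B(h)$ for some $h\in\cH$ and which never takes both values $0$ and $1$ on one orbit. A set shattered by $\cP_B(\cH)$ has distinct orbits and is $B$-shattered, so the VC dimension of $\cP_B(\cH)$ is at most $\VC_B(\cH)$. For any $h\in\cH$, this class realizes every subset of $W_B(h)$ under $\cD$, and under any $\nu$ that is absolutely continuous with respect to $\cD$. Indeed, take $p(x)=f^*(x)$ when $f^*$ is constant on $\cG x$ and $(x,f^*(x))\in W_B(h)$, and $p(x)=\star$ otherwise.

A \emph{call of type $r$} runs Lemma~\ref{lmm:guess} with the following classes, on a common sample, and pools the outputs:
\begin{itemize}[nosep]
\item type 0 uses $\cP_\cY(\cH)$;
\item type 1 uses $\cP_{\{0\}}(\cH)$ and $\cP_{\{1\}}(\cH)$;
\item type 2 draws $\lceil\ell\rceil$ further instances $x$ from $\cD$ and uses $\cP_\emptyset(\cH_x)$ for each of them.
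\end{itemize}
If $\eta(h)\le1/4$, then $h$ belongs to one of these classes $\cH_x$ except with probability $4^{-\ell}$. So a call of type $r$ satisfies Lemma~\ref{lmm:guess} with $d=d_r$ and failure probability $2e^{-\ell}$, for any $F\subset W_B(h)$ with $|B|=2-r$ and $\eta(h)\le1/4$.

\textbf{The tree}
Fix a set $W\subset\cX\times\cY$, unknown to the learner, and let $\tau=1-\cD(W)$. For a classifier $f$, define
\begin{align*}
\miss(f)&=\cD(W\setminus A(f)),&\gain(f)&=\cD(A(f)\setminus W),\\
\dist(f)&=\miss(f)+\gain(f),&\Phi(f)&=\miss(f)-\gain(f)/2.
\end{align*}
Since $\err(f)=\tau+\miss(f)-\gain(f)$, we have
\begin{equation}\label{eq:phi}
\err(f)\le\tau+\Phi(f),\qquad\dist(f)=4\Phi(f)+3(\tau-\err(f)).
\end{equation}
We also use a formal \emph{root} $f_0$ with $A(f_0)=\cX\times\cY$, so that $\err(f_0)=0$ and $\dist(f_0)=\tau$.

Given $0<\xi\le\alpha_0\le1$, let $\alpha_j=2^{-j}\alpha_0$ and $\lambda_j=\lambda+j+3$. Let $J$ be the least index with $\alpha_J\le\xi/2$, so that $J\ge1$ and $\alpha_J>\xi/4$. A \emph{step for level $j$} takes a classifier $f$ (the root, if $j=1$), draws $t_j$ examples from $\cD$, and returns between $1$ and $e^{\kappa_j}$ classifiers, where $\kappa_j\ge\lambda_j$. We require that if $\dist(f)\le8\alpha_j$, then with probability at least $1-8e^{-\lambda_j}$ some returned $f'$ has $\Phi(f')\le\alpha_j$. All calls inside a step for level $j$ use $\ell=\lambda_j$ and $K=A(f)$.

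\begin{lemma}[Selecting from the tree]\label{lmm:tree}
Suppose that $\tau\le\alpha_0$ and that steps for levels $1,\ldots,J$ are given. Then there is a learner with error at most $\tau+\xi$, with probability at least $1-\delta$, whose sample size is
\[\sum_{j\le J}t_j+O\Big(\xi^{-2}\Big(\sum_{j\le J}\sqrt{\alpha_j\kappa_j}\Big)^2\Big).\]
\end{lemma}
\begin{proof}
Grow a tree from the root. Level $j$ is obtained by applying the step for level $j$ to every node of level $j-1$, with one common fresh batch of $t_j$ examples.

We first find a good path $f_0,f_1,\ldots,f_i$ in the tree. The root has $\dist(f_0)\le8\alpha_1$. Suppose that $\dist(f_{j-1})\le8\alpha_j$. The node $f_{j-1}$ is independent of batch $j$, so except with probability $8e^{-\lambda_j}$ it has a child $f_j$ with $\Phi(f_j)\le\alpha_j$. End the path if $\err(f_j)\le\tau$ or $j=J$. Otherwise \eqref{eq:phi} gives $\dist(f_j)\le4\alpha_j=8\alpha_{j+1}$, and we continue. The last node satisfies $\err(f_i)\le\tau+\xi/2$.

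We now describe the selection. Let
\[L_j=2(\kappa_1+\cdots+\kappa_j),\qquad\Sigma=\sum_{j\le J}\sqrt{\alpha_jL_j},\qquad n=\lceil(76\Sigma/\xi)^2\rceil,\qquad s_j=\sqrt{\frac{L_j}{\alpha_jn}}.\]
Since the $\alpha_j$ decrease geometrically, $\Sigma\le5\sum_j\sqrt{\alpha_j\kappa_j}$. Moreover, $\sum_js_j\alpha_j=\Sigma/\sqrt n\le\xi/76$, which implies $s_j\le1/9$. Draw $n$ fresh examples. For an edge from $f$ to a node $f'$ of level $j$, let $Z=\mathbf{1}_{A(f)}-\mathbf{1}_{A(f')}$. Then
\[\E Z=\err(f')-\err(f),\qquad\E Z^2\le\dist(f)+\dist(f').\]
The weight $w$ of the edge is the empirical mean of $Z+s_jZ^2$. The learner outputs the non-root node $\hat f$ whose path from the root has the least total weight.

For $|v|\le1/2$ we have $e^{v-v^2}\le1+v$ and $e^v\le1+v+v^2$. With $s=s_j$, these inequalities give
\[\E e^{-s(Z+sZ^2)}\le e^{-s\E Z},\qquad\E e^{s(Z+sZ^2)}\le e^{s\E Z+3s^2\E Z^2}.\]
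Since $ns_j^2\alpha_j=L_j$, Markov's inequality shows that each of the bounds
\[w\ge\E Z-s_j\alpha_j,\qquad w\le\E Z+3s_j\E Z^2+s_j\alpha_j\]
fails with probability at most $e^{-L_j}$. Level $j$ has at most $e^{L_j/2}$ nodes, so both bounds hold for all edges into level $j$ except with probability $2e^{-\lambda_j}$. The total failure probability is at most $\sum_j10e^{-\lambda_j}\le\delta$.

Comparing the paths to $\hat f$ and to $f_i$ gives
\[\err(\hat f)\le\err(f_i)+3\sum_{j\le i}s_j\big(\dist(f_{j-1})+\dist(f_j)\big)+2\sum_{j\le J}s_j\alpha_j.\]
Here $\dist(f_{j-1})\le8\alpha_j$, and $\dist(f_j)\le4\alpha_j+3(\tau-\err(f_j))_+$ by \eqref{eq:phi}. The last term vanishes for $j<i$. Therefore
\[\err(\hat f)\le\err(f_i)+9s_i(\tau-\err(f_i))_++38\sum_{j\le J}s_j\alpha_j\le\max\{\err(f_i),\tau\}+\frac\xi2\le\tau+\xi.\qedhere\]
\end{proof}

\textbf{The choice of $W$}
Fix $h\in\cH$ and $r$. The sets $A(h)\setminus W_{\{0\}}(h)$ and $A(h)\setminus W_{\{1\}}(h)$ are disjoint. Their union is $A(h)\setminus W_\cY(h)$, which has mass at most $\eta(h)$. Also $W_\emptyset(h)=A(h)$. Hence there is $B$ with $|B|=2-r$ such that $W=W_B(h)$ satisfies
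\begin{equation}\label{eq:tau}
\tau\le\err(h)+c_r\eta(h).
\end{equation}
We use this $W$ from now on. The learner does not need to know $B$.

\begin{proof}[Proof of Theorem~\ref{thm:re-ub}]
Let $\err(h)=0$ and $\eta(h)\le1/4$, and take any $0<\xi\le\alpha_0\le1$ with $c_r\eta(h)\le\alpha_0$. The step for level $j$ is a call of type $r$ under $\cD$, with $R$ the complement of $A(f)$, $\beta=8\alpha_j$ and $\rho=5\alpha_0$. If $\dist(f)\le8\alpha_j$, then $\cD(R)\le\tau+\dist(f)\le\rho$. So the conditions of Lemma~\ref{lmm:guess} hold for $F=W$, and with the required probability some output has $\Phi\le\miss\le\alpha_j$.

This step has $t_j=O((d_r+\lambda_j)/\alpha_j)$ and $\kappa_j=O((d_r+\lambda_j)j)$. Thus $\sum_j\sqrt{\alpha_j\kappa_j}=O(\sqrt{\alpha_0(d_r+\lambda)})$ and $\sum_jt_j=O((d_r+\lambda+J)/\xi)$, where $J=O(\alpha_0/\xi)$. By Lemma~\ref{lmm:tree} and \eqref{eq:tau}, with probability at least $1-\delta$ we obtain
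\begin{equation}\label{eq:re}
\err(\hat f)\le c_r\eta(h)+\xi\quad\text{from}\quad O\big(\alpha_0(d_r+\lambda)/\xi^2\big)\text{ examples}.
\end{equation}
The theorem follows with $h=h^*$, $\alpha_0=\epsilon$ and $\xi=\epsilon-c_r\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ag-lb}}\label{app:ag-lb}
We first pass to noisy labels, following \citet{bu}. A \emph{block distribution} $P$ is a distribution of pairs (block, label) on finitely many blocks, together with some mass on $(o,0)$. A \emph{block predictor} $q$ assigns a number in $[0,1]$ to each block and to $o$, and has error $\err_P(q)=\E_P|q-y|$. Each $h\in\cH$ defines a block predictor through its values on the positive points. The function $\iota_h$ is constant on each block, so $\eta(h)$ is also defined under $P$.

\begin{lemma}\label{lmm:noise}
Consider a finite family of block distributions under which every $h\in\cH$ has $\eta(h)\le\eta$. For any $\zeta>0$, there is a rule that uses $m=\cM_\ag(\epsilon,\delta,\eta)$ examples and, for each $P$ in the family, outputs $q$ with $\err_P(q)\le\min_h\err_P(h)+\epsilon+\zeta$ with probability at least $1-\delta-\zeta$.
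\end{lemma}
\begin{proof}
The rule replaces each sampled block by a uniformly random one of its first $N$ positive points. It runs an optimal learner to obtain $\hat f$, and reports $\hat f(o)$ and the average of $\hat f$ over these $N$ points in each block.

For the analysis, spread the mass of each block evenly over its $N$ points, and fix the label of each point by an independent draw from the label distribution of the block. The resulting random distribution $\cD$ is $\cG$-invariant and admissible. The learner's input can be coupled to agree with a sample from $\cD$ unless a point other than $o$ repeats, which has probability at most $m^2/N$. The labels of unsampled points are independent of $\hat f$, and $\cH$ has finitely many behaviors on the blocks in use. By Hoeffding's inequality, both $\err_\cD(\hat f)-\err_P(q)$ and $\min_h\err_\cD(h)-\min_h\err_P(h)$ tend to $0$ in probability as $N\to\infty$. It suffices to take $N$ large.
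\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ag-lb}]
Let $m=\cM_\ag(\epsilon,\delta,\eta)$, and use the rule of Lemma~\ref{lmm:noise} with sufficiently small $\zeta$.

\textbf{The terms without a logarithm.}
Let $32\epsilon\le\rho\le1$ and $\theta=16\epsilon/\rho\le1/2$. Give mass $\rho/k$ to one block in each of the first $k$ components, and the remaining mass to $o$. For $\sigma\in\{\pm1\}^k$, let the $i$-th block have label $1$ with probability $(1+\theta\sigma_i)/2$. The class $\cH$ realizes every labeling of these blocks. So the excess error of $q$ is at least $16\epsilon Z$, where $Z=\frac1k\sum_i|q_i-(1+\sigma_i)/2|$.

Flipping one $\sigma_i$ changes the law of the sample by at most $3m\rho\theta^2/k$ in KL divergence. If this quantity is at most $1/2$, Pinsker's inequality gives $\E Z\ge1/4$ for uniform $\sigma$. Then $\Pr(Z>1/8)\ge1/7$, contradicting the guarantee of the rule. Hence $m=\Omega(k\rho/\epsilon^2)$ whenever Lemma~\ref{lmm:noise} applies to this family.

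It applies when $k=d_0$ and $\rho=1$, so $m=\Omega(d_0/\epsilon^2)$. When $k=\rho=1$, rounding $q_1$ tests $\sigma_1$ with both error probabilities at most $2\delta$. The Bretagnolle--Huber inequality then gives $4\delta\ge e^{-3m\theta^2}/2$, so $m=\Omega(\lambda/\epsilon^2)$. This proves the case $r=0$.

Now let $r\ge1$. We claim that
\begin{equation}\label{eq:nolog}
m=\Omega_\gamma(d_r\eta/\epsilon^2).
\end{equation}
If $\epsilon\le\eta/32$, use the family above with $k=d_r$ and $\rho=\eta$. If $\epsilon>\eta/32$ and $d_r\ge3$, use Theorem~\ref{thm:re-lb} and $\cM_\ag\ge\cM_\re$. If $d_r<3$, use the case $r=0$.

\textbf{The logarithmic term.}
Let $k=d_1-d_0$. Since $\eta\ln(1/\eta)\le1$, it remains to prove $m=\Omega_\gamma(k\eta\ln(1/\eta)/\epsilon^2)$ when $k\ge1$ and $\epsilon\le(1-\gamma)\eta$. By \eqref{eq:nolog}, we may assume $\eta\le(\gamma^2/96)^2$.

Let $U=\lfloor1/\eta\rfloor$, $w=\eta/k$ and $\theta=\epsilon/((1-\gamma)\eta)\le1$. In each of the $k$ components of the second kind, give mass $w$ to each of the first $U$ blocks. Put the remaining mass on $o$. Every $h\in\cH$ has $\eta(h)\le kw=\eta$, so Lemma~\ref{lmm:noise} applies. In each component $i$, choose a hidden block $u_i\in[U]$ independently and uniformly. The label is $1$ with probability $1/2+\theta/2$ in the hidden blocks and $1/2-\theta/4$ in the others.

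Let $\bar q_{i,u}=q_{i,u}\ind{\sum_{v\le U}q_{i,v}\le3}$. The advantage of $q$ over the all-zero predictor is at most
\[\theta w\sum_i\Big(q_{i,u_i}-\frac12\sum_{u\ne u_i}q_{i,u}\Big)\le\theta w\sum_i\bar q_{i,u_i},\]
because a component with $\sum_vq_{i,v}>3$ contributes a negative amount on the left. The hypothesis that selects the hidden blocks has advantage $\theta\eta$, and $\theta\eta-\epsilon=\gamma\theta\eta$. So with probability at least $1/2$ the rule has $\frac1k\sum_i\bar q_{i,u_i}\ge\gamma/2$. Consequently, $\E\bar q_{i,u_i}\ge\gamma/4$ for some $i$.

Fix this $i$ and condition on the hidden blocks of the other components. Let $P_u$ be the block distribution with $u_i=u$, and let $P_0$ be the one with no hidden block in component $i$. Then
\[\chi^2(P_u\|P_0)=\frac{w(3\theta/4)^2}{1/4-\theta^2/16}\le3w\theta^2.\]
By the Cauchy--Schwarz and Jensen inequalities, and since $\sum_u\bar q_{i,u}\le3$,
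\[\frac1U\sum_u\E_{P_u^m}\bar q_{i,u}\le\frac1U\sum_u\sqrt{e^{3mw\theta^2}\,\E_{P_0^m}\bar q_{i,u}}\le\sqrt{3e^{3mw\theta^2}/U}.\]
Thus $e^{3mw\theta^2}\ge\gamma^2U/48\ge\eta^{-1/2}$, which gives $m\ge(1-\gamma)^2k\eta\ln(1/\eta)/(6\epsilon^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ag-ub}}\label{app:ag-ub}
\begin{proof}
Fix $r$, $\xi\in(0,1]$ and any $h\in\cH$ with $\eta(h)\le\eta$. We show that with probability at least $1-\delta$ one can obtain
\begin{equation}\label{eq:ag}
\err(\hat f)\le\err(h)+c_r\eta(h)+\xi\quad\text{from}\quad O\big((V_r(\eta)+\lambda)/\xi^2\big)\text{ examples}.
\end{equation}
The theorem follows with $\xi=\epsilon-c_r\eta$. We apply Lemma~\ref{lmm:tree} with $\alpha_0=1$ and the set $W$ of \eqref{eq:tau}. To describe the step for level $j$, write $\alpha=\alpha_j=2^{-j}$ and suppose that its input $f$ has $\dist(f)\le8\alpha$. Unless stated otherwise, calls use $\nu=\cD$, $R=\cX\times\cY$ and $\rho=8$.

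\textbf{Case 1: $r=0$ or $\alpha\ge2\eta$.}
Make a call of type 0 with $\beta=9\alpha$. The set $F=W_\cY(h)\subset W$ has $\cD(W\setminus F)\le\alpha/2$, so $\cD(F\triangle A(f))\le\beta$. If the call succeeds, some output has $\miss\le\alpha/2+\beta/1000\le\alpha$. Here $t_j=O((d_0+\lambda_j)/\alpha)$ and $\kappa_j=O((d_0+\lambda_j)j)$. Level $1$ always falls in this case, so $f$ is not the root in the other cases.

\textbf{Case 2: $r=1$ and $\alpha<2\eta$.}
Make a call of type 1 with $\beta=8\alpha$, and apply its guarantee to $F=W$. Here $t_j=O((d_1+\lambda_j)/\alpha)$ and $\kappa_j=O((d_1+\lambda_j)j)$.

\textbf{Case 3: $r=2$ and $\alpha<2\eta$.}
Now $W=A(h)$. The step returns $f$ and all outputs of the two stages below. Let $E=W\setminus A(f)$. If $\cD(E)\le\alpha$, then $\Phi(f)\le\alpha$ and we are done. So assume that $\alpha<\cD(E)\le8\alpha$.

\emph{Stage 1: locating the mistakes.}
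We wish to make a call of type 1 with $\beta=18\eta$ under
\[\nu=(1-\eta)\cD+\eta\,\cD(\cdot\mid E).\]
This call needs $t=O((d_1+\lambda_j)/\eta)$ examples from $\nu$. Since $E$ is unknown, we enumerate candidate samples. Let $k=\lceil2\eta t+6\lambda_j\rceil=O(d_1+\lambda_j)$. Mark each of $t$ positions independently with probability $\eta$, and fill the unmarked positions with examples from $\cD$. If more than $k$ positions are marked, skip both stages. Otherwise, draw a pool of $\lceil8k/\alpha\rceil$ further examples from $\cD$. For each subsequence of the pool of length $k$, fill the marked positions with its entries in order, and make the call on the resulting sample.

By Chernoff bounds, except with probability $2e^{-\lambda_j}$, at most $k$ positions are marked and the pool has at least $k$ members of $E$. If the pool is extended to an infinite i.i.d.\ sequence, its successive members of $E$ are i.i.d.\ from $\cD(\cdot\mid E)$. Filling the marked positions with them gives a sample with law $\nu^t$. Outside the exceptional event, this sample is one of the candidates. There are at most $(9e/\alpha)^k$ candidates, and $1/\eta<2/\alpha$, so the stage has at most $\exp(O((d_1+\lambda_j)j))$ outputs.

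For each $b\in\cY$,
\[\nu\big(W_{\{b\}}(h)\triangle A(f)\big)\le\cD\big(W_{\{b\}}(h)\triangle A(f)\big)+\eta\le8\alpha+2\eta\le18\eta.\]
Hence, except with a further probability $4e^{-\lambda_j}$, the outputs include $f^{(0)}$ and $f^{(1)}$ with $\nu(W_{\{b\}}(h)\setminus A(f^{(b)}))\le\eta/32$. Considering the two parts of $\nu$ separately, we get
\begin{equation}\label{eq:two}
\miss(f^{(b)})\le2\eta,\qquad\cD\big((E\cap W_{\{b\}}(h))\setminus A(f^{(b)})\big)\le\cD(E)/32\le\alpha/4.
\end{equation}
If $\gain(f^{(b)})\ge4\eta$ for some $b$, then $\Phi(f^{(b)})\le0$ and we are done. Otherwise, let
\begin{equation}\label{eq:R}
R=\big(A(f^{(0)})\cup A(f^{(1)})\big)\setminus A(f).
\end{equation}
Since $R\cap W\subset E$, we have $\cD(R)\le8\alpha+8\eta\le24\eta$. An example in $W$ with label $y$ belongs to $W_{\{1-y\}}(h)$, so $W=W_{\{0\}}(h)\cup W_{\{1\}}(h)$. Therefore \eqref{eq:two} gives $\cD(E\setminus R)\le\alpha/2$.

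\emph{Stage 2: correcting the mistakes.}
For every ordered pair of outputs of Stage~1, form $R$ by \eqref{eq:R} and make a call of type 2 under $\cD$ with $\beta=8\alpha$ and $\rho=24\eta$. All these calls share one fresh batch. For the pair found above, let $F=W\cap(A(f)\cup R)$. Then $F\triangle A(f)\subset W\triangle A(f)$, so the conditions of Lemma~\ref{lmm:guess} hold. Except with probability $2e^{-\lambda_j}$, some output has $\miss\le\cD(E\setminus R)+\beta/1000\le\alpha$.

In total, the step fails with probability at most $8e^{-\lambda_j}$, and
\[t_j=O\Big(\frac{d_1+d_2+\lambda_j}{\alpha}\Big),\qquad\kappa_j=O\Big((d_1+\lambda_j)j+d_2\ln\frac{2e\eta}{\alpha}\Big).\]

\textbf{Summing over the levels.}
Since $\alpha_j=2^{-j}$, we have $\sum_j\sqrt{\alpha_j(d_0+\lambda_j)j}=O(\sqrt{d_0+\lambda})$, and
\[\sum_{\alpha_j<2\eta}\sqrt{\alpha_jd_1j}=O\Big(\sqrt{d_1\eta\ln\tfrac1\eta}\Big),\qquad\sum_{\alpha_j<2\eta}\sqrt{\alpha_jd_2\ln\tfrac{2e\eta}{\alpha_j}}=O\big(\sqrt{d_2\eta}\big).\]
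Thus $(\sum_j\sqrt{\alpha_j\kappa_j})^2=O(V_r(\eta)+\lambda)$. The terms of $\sum_jt_j$ involving $d_0$ and $\lambda_j$ add up to $O((d_0+\lambda+J)/\xi)=O((d_0+\lambda)/\xi^2)$. Cases 2 and 3 add $O(d_1/\xi)$ and $O((d_1+d_2)/\xi)$, respectively. They occur only if $\xi<4\alpha_J<8\eta$, in which case $1/\xi\le8\eta/\xi^2$. Lemma~\ref{lmm:tree} now gives \eqref{eq:ag}.
\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}
\begin{proof}
We use three independent samples of size $m$ and allow failure probability $O(\delta)$. Rescaling $m$ and $\delta$ affects only the hidden constants. All learners below run on the first sample, and only one of them needs to succeed for each bound. Let $C$ be a large constant. We construct candidates separately for each $r$, ignoring any bound that is at least $1$.

\textbf{The agnostic bound.}
For $i\ge1$, let $\eta_i$ be the largest number in $[0,1/4]$ with $V_r(\eta_i)+\lambda\le2^i(d_0+\lambda)$, and let $\xi_i=C\sqrt{2^i(d_0+\lambda)/m}$. For each $i$ with $\xi_i\le1$, let $f_i$ be the output of the learner in \eqref{eq:ag} with parameters $\eta_i$ and $\xi_i$. Let $i^*$ be the least index with $\eta_{i^*}\ge\eta$. Then $2^{i^*}(d_0+\lambda)\le2(V_r(\eta)+\lambda)$, so $f_{i^*}$ satisfies the first bound of the theorem for this $r$.

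Keep the $f_i$ that minimizes its error on the second sample plus $\sqrt{(\lambda+i)/m}$. By Hoeffding's inequality and a union bound over $i$, its error is at most $\err(f_{i^*})+2\sqrt{(\lambda+i^*)/m}\le\err(f_{i^*})+O(\xi_{i^*})$.

\textbf{The realizable bound.}
For each $i\ge0$ with $a_i:=2^iC(d_r+\lambda)/m\le1$, let $f_i$ now be the output of the learner in \eqref{eq:re} with $\alpha_0=a_i$ and $\xi=\sqrt{a_0a_i}$. Suppose that $\err(h)=0$, and let $i^*$ be the least index with $a_{i^*}\ge c_r\eta$. Then
\[\err(f_{i^*})\le c_r\eta+\sqrt{a_0a_{i^*}}\le\min\big\{2a_{i^*},\;c_r\eta+\sqrt{2a_0c_r\eta}+a_0\big\},\]
so $f_{i^*}$ satisfies the second bound for this $r$.

Let $j$ be the least index such that $f_j$ has error at most $4a_j$ on the second sample (or $j=0$ if there is none). Chernoff bounds give $j\le i^*$ and $\err(f_j)\le8a_j$, except with probability $\sum_ie^{-\Omega(a_im)}\le\delta$. If $i^*\ge j+4$, then $\err(f_j)\le a_{i^*-1}<c_r\eta$. In either case, one of $f_j,\ldots,f_{j+3}$ satisfies the second bound. Keep those of the four that are defined.

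\textbf{The final choice.}
We have kept at most $15$ classifiers. Output the one with the least error on the third sample. If the best of them has error $v$, Bernstein's inequality shows that the output has error at most $v+O(\sqrt{v\lambda/m}+\lambda/m)$. This preserves both bounds for every $r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unlabeled}}\label{app:unlabeled}
\begin{proof}
Let $\mathbb{F}$ be a finite field of characteristic two with $|\mathbb{F}|>\max\{2^k,2s\}$, and let $\pi:\mathbb{F}\to\cY^k$ take every value equally often. Let $\Pi$ be the set of polynomials over $\mathbb{F}$ of degree at most $s$, and write $p_s$ for the coefficient of degree $s$ of $p$. Let $\cX=[k]\times\mathbb{F}\times\mathbb{F}\times(\Pi\cup\{\circ\})$, and let $\cG$ be generated by a cyclic shift through all values of the last coordinate. The class $\cH$ consists of the functions
\[h_p(i,a,b,z)=\pi(p_s)_i\oplus\ind{z=p\text{ and }b\ne p(a)},\qquad p\in\Pi.\]

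We first compute the dimensions. On any $n$ points, at most $n$ polynomials occur as last coordinates, and all other polynomials give at most $2^k$ labelings. Since $2^k+k+1<2^{k+1}$, no $k+1$ points are shattered. The points $(i,0,0,\circ)$ are shattered, so $\vcd(\cH)=k$. Next, $\iota_{h_p}(i,a,b,z)=\ind{b\ne p(a)}$. The points of a set shattered by $\cI$ must have distinct coordinates $a$. The values of $p$ at $s+1$ distinct arguments can be prescribed freely and determine $p$, so $\vcd(\cI)=s+1$.

Let $\cD_p$ draw $i$ and $a$ uniformly and return the instance $(i,a,p(a),\circ)$ with label $\pi(p_s)_i$. Under $\cD_p$ we have $\err(h_p)=\eta(h_p)=0$, so $\cD_p$ is $\cG$-invariant. For $p'\ne p$ we have $\eta(h_{p'})\ge1-s/|\mathbb{F}|>1/2$.

Now draw $p$ uniformly from $\Pi$. The training instances and the test instance together reveal at most $s$ values of $p$, and these values are independent of $p_s$. Given all the instances, $\pi(p_s)$ is therefore uniform on $\cY^k$. With probability at least $1/2$, the index $i$ of the test instance occurs in no labeled example. In that case the learner errs with probability $1/2$. Its expected error is thus at least $1/4$ on average over $p$, and hence for some $p$.
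\end{proof}

\end{document}
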